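# Critical Growth of Input Perturbations for Global Regulation of Triangular Systems from Their First State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an uncertain input nonlinearity may grow if a triangular system of order $n\ge3$ is to be globally regulated from exact measurements of its first state alone. The additive uncertainties grow linearly at an output-dependent rate, and the time-delayed unmodeled dynamics are input-to-state stable. The input perturbation has the sign of $u$, and its magnitude lies between a linear function and an envelope $F(|u|)$. Let $p=1+\frac1{(n-1)(n-2)}$. For envelopes of growth $u^\alpha\log^\beta u$, one controller regulates the whole class if and only if $\alpha<p$, or $\alpha=p$ and $\beta\le p$. For $n\ge4$ and $F(u)=u+(uH(u))^p$, with $H\ge1$ nondecreasing and $H(u^2)=O(H(u))$, the exact condition is $\int^\infty du/(uH(u))=\infty$. Sufficiency is proved with a switching controller. Necessity holds for all deterministic causal controllers.

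## I. Introduction

We study uncertain systems of the form
$$
\begin{aligned}
\dot x_i&=a_i(x_1)x_{i+1}+\phi_i(t,x),\qquad i=1,\dots,n-1,\\
\dot x_n&=\phi_n(t,x)+\mu(t,x,\psi,u),\\
\dot\psi&=q_\psi(t,x,\psi,u,x_\Delta,\psi_\Delta,u_\Delta),\qquad y=x_1,
\end{aligned}\tag{1}
$$
with $n\ge3$. The scalar control $u$ reaches the triangular subsystem through an uncertain input perturbation $\mu$, which depends on the unmodeled state $\psi$. The subscript $\Delta$ denotes evaluation at time $t-\Delta(t)$. The objective is to drive $x$ and $\psi$ to zero from every initial condition using only $y$.

Krishnamurthy and Khorrami [1], extending [2], give a global design for systems of this type that allows arbitrary growth of $\mu$ in $u$. Their controller measures $x_n$ as well as $x_1$, and closes a fast loop around $\mu$ with the second measurement. We ask how much input nonlinearity can be tolerated when that measurement is removed.

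When the input enters in a known way, $x_1$ suffices for large classes of triangular systems [3]–[5]. Semiglobal designs are available for dynamic input uncertainties under state feedback [6], and for output feedback under uniform observability conditions [7]. The classical obstruction to global output feedback [8], and the homogeneous designs that approach it [9], concern growth in the *unmeasured states*. That obstruction is absent here, because $x$ cannot escape in finite time while $y$ and $u$ stay bounded. Exact limits valid for all causal controllers are known in discrete-time adaptive control [10]–[12]. We know of no earlier sharp limit on the growth in $u$ for (1).

We show that there is such a limit, with exponent
$$p=1+\frac1{(n-1)(n-2)},$$
and that $(u\log u)^p$ is the largest admissible growth on the power-logarithm scale. The design uses three standard tools: high-gain observers [7], Lyapunov functions of max type [13], and switching through a list of controllers [14], [15]. Its new element is a sequence of weak braking pulses applied at geometrically shrinking distances from $x_1=0$. The converse builds one bad plant along the closed-loop trajectory, as in [11], [12]. Here this is done by amplifying the controller's input over short intervals while leaving the output unchanged.

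## II. Notations and Assumptions

**Notations:** We put $\gamma=1-1/p$ and $a_+=\max(a,0)$. The unit vectors are $\mathbf e_i$, and $A$ is the $n\times n$ upper shift matrix. We repeatedly use the identity
$$(n-1)(p-1)=\frac1{n-2}.\tag{2}$$
The functions in (1) and the initial histories are continuous, and $\Delta\ge0$ is continuous and bounded. Solutions are understood in the Carathéodory sense. We assume enough regularity for local existence and for continuation of bounded solutions.

A *controller* is any deterministic causal rule, with arbitrary memory, that generates a locally bounded measurable $u$ from $y$. Whether a pair $(y,u)$ obeys the rule does not depend on the plant, and a pair on $[0,T)$ obeys it if and only if all its restrictions to $[0,T']$, $T'<T$, do. A controller *keeps a plant bounded* if closed-loop solutions exist from every initial state, each extends to $[0,\infty)$, and $x$ is bounded along every such extension.

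In the assumptions below, $\Gamma>0$ is a known continuous function and $\theta\ge1$ is an unknown constant.

**Assumption B1:** (upper diagonal terms) The $a_i$ are known, locally Lipschitz, and bounded below by a positive constant.

**Assumption B2:** (additive uncertainties) $|\phi_i(t,x)|\le\theta\Gamma(x_1)\sum_{j\le i}|x_j|$ for $1\le i\le n$.

**Assumption B3:** (input perturbation) For a known envelope $F$,
$$\mu(t,x,\psi,u)\operatorname{sgn}u\ge |u|/\theta,\qquad|\mu(t,x,\psi,u)|\le\theta\Gamma(x_1)F(|u|).$$

**Assumption B4:** (unmodeled dynamics) There exist a proper positive definite $C^1$ function $V_\psi$, a constant $c_\psi>0$ and a class $\mathcal K$ function $\varrho$ such that
$$\frac{\partial V_\psi}{\partial\psi}q_\psi\le-c_\psi V_\psi+\varrho(|x|+|u|+|x_\Delta|+|u_\Delta|).$$

**Assumption B5:** (form of the envelope) $F(u)=u+(uH(u))^p$, where $H:[0,\infty)\to[1,\infty)$ is continuous and nondecreasing, and $H(u^2)\le C_HH(u)$ for some constant $C_H$. In particular, $H$ grows at most like a power of $\log u$.

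**Theorem 1:** Let $n\ge3$, let B5 hold, and suppose that
$$\int_1^\infty\frac{du}{uH(u)}=\infty.\tag{3}$$
There is a finite-dimensional switching controller, depending only on the $a_i$, $\Gamma$ and $H$, with the following property. For every plant satisfying B1–B4 and every plant initial condition, it switches finitely often, the solution exists on $[0,\infty)$, and $x$, $\psi$ and $u$ are bounded and tend to zero.

For the converse, a *test plant* is a system
$$
\begin{aligned}
\dot x_1&=(1+b(t))x_1+x_2,&\quad \dot x_i&=x_i+x_{i+1}\quad(1<i<n),\\
\dot x_n&=x_n+u+m(t,x_1,u),&\quad\dot\psi&=-\psi,
\end{aligned}\tag{4}
$$
where $b$ is continuous with $|b|\le1$, and $m$ is $C^1$, is nondecreasing in $u$, and satisfies
$$|m|\le(|u|H(|u|))^p,\qquad|\partial_tm|\le D(1+|u|)^D|x_1|,\qquad|\partial_{x_1}m|\le D(1+|u|)^D.\tag{5}$$
Test plants satisfy B1–B4 with $\Gamma=1$ and $\theta=2$.

**Theorem 2:** Let B5 hold. Suppose that
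$$n\ge4\ \text{ and }\int_1^\infty\frac{du}{uH(u)}<\infty,\qquad\text{or}\qquad n=3\ \text{ and }\int_1^\infty\frac{1+\log H(u)}{uH(u)}\,du<\infty.\tag{6}$$
Then, for some $D$ depending only on $n$ and $H$, no controller measuring only $x_1$ keeps all test plants bounded.

**Corollary 1:** Let $n\ge3$ and $F(u)=u+u^\alpha\log^\beta(e+u)$, with $\alpha\ge1$ and $\beta\ge0$. One controller globally regulates all plants satisfying B1–B4 if and only if $\alpha<p$, or $\alpha=p$ and $\beta\le p$.

*Proof:* In the stated cases, $F$ is at most a constant times the envelope in B5 with $H=\log(e+u)$, so Theorem 1 applies. Otherwise $F$ is at least a constant times the envelope with $H=\log^{1+\epsilon}(e+u)$ for some $\epsilon>0$, so Theorem 2 applies. The constants are absorbed in $\theta$. ∎

**Remark 1:** If $x_n+u+m$ is taken as the input perturbation, the test plants satisfy Assumptions A1–A6 of [1] with common known bounds. Indeed, A4 follows from (5) and monotonicity, A5 holds with $V_\psi=\psi^2$ and $\gamma_s=0$, and the others are immediate. Hence the measurement of $x_n$ cannot be deleted from [1, Theorem 1] for any $n\ge3$. Our Theorem 1 does not contain that result. Assumption B3 restricts the sign and size of $\mu$, while [1] instead bounds the derivatives of $\mu$, the ratios of the $a_i$, and $\dot\Delta$. ⋄

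**Remark 2:** The exponent has the following informal explanation. To stop a motion of speed $Y$ near $x_1=0$ within time $1/r$, one needs $u\sim Yr^{n-1}$. For $F\sim u^\alpha$, the input gain is then uncertain by a factor of order $r^{(n-1)(\alpha-1)}$, and the observer must be faster than the controller by that factor. The uncertainty $\phi_1$ limits this speed ratio to $r^{1/(n-2)}$. Equating the two gives (2). For example, $p=3/2$ for $n=3$ and $p=7/6$ for $n=4$. ⋄

## III. Control Design and Stability Analysis

This section proves Theorem 1. After multiplying the states by constants and enlarging $\theta$, we may assume $a_i(0)=1$. By Gronwall's inequality and B4, no solution escapes in finite time while $x_1$ and $u$ are bounded. The main step is the following semiglobal statement.

**Proposition 1:** For all $k,B\ge1$ there are a law $\mathcal L(k,B)$, with a bounded number of switchings, and a constant $R(k,B)$ such that the following holds. If $\theta\le k$ and the law is started at a time $t_0$ with $|x(t_0)|\le B$, then
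$$|x_1(t)|+|u(t)|\le R(k,B)e^{-(t-t_0)},\qquad t\ge t_0.$$

The law has three phases: approach, braking and capture. In its construction, $c$ and $C$ denote positive constants that may depend on $k$, $B$ and the known functions.

**Approach phase:** Let $y^*\in\{0,1\}$. Apply a constant input of magnitude $U$, with the sign of $y^*-x_1(t_0)$, until $x_1=y^*$. While $|x_1|\le B+1$, B2 lets us write the trajectory as
$$\dot x=M(t)x+\mathbf e_n\mu,$$
where $M$ is measurable, $|M|\le C$, $M_{i,i+1}\ge c$, and $M_{ij}=0$ for $j>i+1$.

In the Peano–Baker series for the transition matrix $\Phi$, the first nonzero contribution to $\Phi_{in}$ has order $n-i$ and involves only superdiagonal entries. Hence, for small $T$ and $0\le\tau\le T$,
$$c\tau^{n-i}\le\Phi_{in}(t'+\tau,t')\le C\tau^{n-i},\qquad\partial_\tau\Phi_{1n}=M_{11}\Phi_{1n}+M_{12}\Phi_{2n}\ge\frac cT\Phi_{1n}.$$
The forced displacement of $x_1$ toward $y^*$ is $f=\int\Phi_{1n}|\mu|$. It therefore satisfies $f\ge cU(t-t_0)^n$ and $\dot f\ge cf/T$. The free response has speed at most $C$. These constants do not depend on $U$ or $T$.

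Choose $T$ with $CT\le1/4$ and $c/(4T)\ge C+1$, and then $U$ with $cUT^n\ge B+2$. Then $x_1$ retreats by at most $1/4$ and reaches $y^*$ within time $T$. Moreover, it moves toward $y^*$ with speed at least $1$ whenever it has advanced by at least $1/2$.

Use this construction first with $y^*=1$, and then, with the resulting bound on $x$, with $y^*=0$. During the second motion, $|x|+|\dot x|\le B'$ for a known $B'$. Interrupt that motion when $x_1=X$, where $X\le1/4$ is fixed below. Let $Y$ be the measured average speed of $x_1$ between the levels $2X$ and $X$, and put $r=Y/X$. Then
$$1\le Y\le B',\qquad1/X\le r\le B'/X,\qquad|x_2+Y|\le CX.\tag{7}$$

**Scaled variables and observer:** For a step that starts at time $t'$ with parameters $r$ and $0<Y\le B'$, define
$$s=r(t-t'),\quad\xi_i=\frac{x_i}{Yr^{i-2}},\quad v=\frac u{Yr^{n-1}},\quad w=\frac\mu{Yr^{n-1}},\quad Q=Y^\gamma H(r).$$
Primes on signals denote $d/ds$. Suppose that $Y|\xi_1|\le r$ and $Y|v|\le r$, which holds on any fixed bounded set of $(\xi,v)$ when $r$ is large. Then $|x_1|\le1$ and $H(|u|)\le H(r^n)\le CH(r)$. From B1–B3 and (2),
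$$
\begin{gathered}
\xi'=A\xi+\mathbf e_nw+d,\qquad|d|\le C(1+|\xi|)|\xi|/r,\\
w\operatorname{sgn}v\ge|v|/k,\qquad|w|\le C\big(|v|+r^{1/(n-2)}|Qv|^p\big).
\end{gathered}\tag{8}
$$

Choose $g$ so that $A_o=A-g\mathbf e_1^T$ is Hurwitz. Each step uses the observer
$$\hat\xi_i'=\hat\xi_{i+1}+g_iN^i(\xi_1-\hat\xi_1),\qquad\hat\xi_{n+1}=0,\quad\hat\xi(0)=0,\quad N=\lambda r^{1/(n-2)},$$
where $\lambda>0$ is a small constant. The errors $\epsilon_i=N^{n-i}(\xi_i-\hat\xi_i)$ satisfy, for $N\ge1$,
$$\epsilon'=N(A_o\epsilon+\varpi),\qquad|\varpi|\le C\Big[\lambda^{n-2}(1+|\xi|)|\xi|+\frac{|v|}N+\frac{|Qv|^p}\lambda\Big].\tag{9}$$
Since $|\epsilon(0)|\le N^{n-1}|\xi(0)|$, for bounded $\xi(0)$ and $s\ge1/8$ we obtain
$$|\xi(s)-\hat\xi(s)|\le|\epsilon(s)|\le C\sup_{[0,s]}|\varpi|+o(1)\qquad(r\to\infty).\tag{10}$$

Call the state *ready* if
$$\xi_1=1,\qquad|\xi_2+1|\le r^{-1/2},\qquad-r^{-1/2}\le\xi_i\le h\quad(i\ge3),$$
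where $h\in(0,1)$ depends only on $n$ and is fixed in Lemma 2. By (7), the approach phase ends in a ready state if $X$ is small. Below, "large $r$" is always uniform in $Y\in(0,B']$.

**Capture phase:** Let $\zeta=(\xi_1,\dots,\xi_{n-1})^T$ and $z=\xi_n+k_c^T\zeta$. Choose $k_c$ so that the unperturbed $\zeta$ dynamics are Hurwitz when $z=0$. Let $\hat z$ be the same expression in $\hat\xi$. The capture law is $v=0$ for $s<1$ and $v=-G\hat z$ afterwards.

**Lemma 1:** There are $G,\lambda,Q_0>0$ such that, from a ready state with $Q\le Q_0$ and $r$ large, the capture law gives $|\xi|+|v|\le Ce^{-cs}$.

*Proof:* Let $\|\cdot\|_c$ and $\|\cdot\|_o$ be quadratic Lyapunov norms for the two Hurwitz matrices, and put
$$W=\max\{\|\zeta\|_c,\ K_1|z|,\ K_2\|\epsilon\|_o\}.$$
Suppose for the moment that $|d|$ is at most a small fixed multiple of $|\xi|$. We have $\|\zeta\|_c'\le-c\|\zeta\|_c+C|z|+C|d|$. For large $K_1$, the first entry of $W$ therefore decays at a fixed exponential rate whenever it is maximal.

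Next choose $K_2$ so that $|z-\hat z|\le|z|/2$ whenever the second entry is maximal. In that case (8) gives $|z|'\le-G|z|/(2k)+C|z|$. This is at most $-|z|$ for large $G$.

On $[0,1]$ we have $|\xi|\le C$, and (10) gives $|\epsilon(1)|\le1$ for small $\lambda$ and large $r$. Thus $W(1)\le\bar W$, with $\bar W$ independent of $\lambda$, $Q$ and $r$. On $\{W\le2\bar W\}$,
$$|\xi|+|v|\le CW,\qquad|d|\le C|\xi|/r,\qquad|\varpi|\le C\big(\lambda^{n-2}+N^{-1}+Q^p/\lambda\big)W.$$
Choose $\lambda$ small, then $Q_0$ small, then $r$ large. The provisional bound on $d$ then holds, and by (9) the third entry also decays whenever it is maximal. Hence $W'\le-cW$ almost everywhere for $s\ge1$. ∎

**Braking phase:** If $Q>Q_0$, perform the following step, with small constants $\nu$ and $\vartheta$:

1. Apply $v=0$ until $s=1/8$.
2. Apply $v=\nu/Q$ until $\hat\xi_n\ge2h$ or $s=1/4$.
3. Apply $v=0$ until $\xi_1=\vartheta$.
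4. Set $Y^+=-Y\hat\xi_2$ and $r^+=Y^+/x_1$.

**Lemma 2:** There are $h,\vartheta,\lambda,\nu>0$ such that, from a ready state with $Q>Q_0$ and $r$ large, the step ends by $s=2$ with $|\xi|+|v|\le C$ throughout. The final state is ready for the parameters $(r^+,Y^+)$, and
$$Y/2\le Y^+\le Y,\qquad2r\le r^+\le r/\vartheta,\qquad(Y^+)^\gamma\le Y^\gamma-\frac c{H(r)}.\tag{11}$$

*Proof:* We work as long as $s\le2$ and $\max_i|\xi_i|\le2$, so that $|d|\le C/r$. For $\nu\le Q_0$, (9) gives $|\varpi|\le C(\lambda^{n-2}+N^{-1}+\nu^p/\lambda)$. Given $h$, choose $\lambda$ and then $\nu$ so that $|\epsilon|\le h/2$ for $s\ge1/8$ and large $r$.

Since $w\ge0$, the stopping rule for the pulse ensures $-2r^{-1/2}\le\xi_n\le3h$. A pulse that is stopped early has raised $\xi_n$ to at least $3h/2$. Thus, whether or not the pulse is stopped early,
$$\int_0^{1/4}w\,ds\ge\min\{\nu/(8kQ),\,h/4\}\ge c/Q.\tag{12}$$

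Integrating the chain shows that $\xi_2+1$ and all $\xi_i$ with $i\ge3$ lie in $[-C_nr^{-1/2},C_nh]$, where $C_n\ge1$ depends only on $n$. Fix $h=1/(4C_n)$ and $\vartheta=(4C_n)^{-2}$. Then $-4/3\le\xi_1'\le-2/3$. The working bounds therefore persist, and the step ends at some $s_e\in[1/2,3/2]$.

By (12), $\xi_2(s_e)+1\ge c/Q-C_nr^{-1/2}$. Also $|\xi_2-\hat\xi_2|\le N^{2-n}\le C/r$, and $Q\le CH(r)=o(r^{1/2})$. Consequently
$$1/2\le Y^+/Y\le1-c/Q.$$
Since $r^+/r=Y^+/(\vartheta Y)$, this proves (11).

In the new variables, $\xi_1=1$ and $|\xi_2+1|\le C/r$. Each $\xi_i$ with $i\ge3$ is multiplied by $\vartheta^{i-2}(Y/Y^+)^{i-1}\le4\vartheta$. Since $4\vartheta C_n=\vartheta^{1/2}$ and $r^+\le r/\vartheta$, the new state is ready. ∎

**Proof of Proposition 1:** Fix $X$ so small that both lemmas apply for $r\ge1/X$, and that $cr\ge1$ for the rate $c$ in Lemma 1. After the approach phase, repeat the braking step while $Q>Q_0$, and then apply the capture law.

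After $j$ braking steps, $r\le B'\vartheta^{-j}/X$. Condition (3) implies
$$\sum_j\frac1{H(B'\vartheta^{-j}/X)}=\infty.$$
Since $Y^\gamma$ stays positive, (11) bounds the number of steps by some $J(k,B)$. The time before capture, the value of $r$, and the signals $x_1$ and $u$ are therefore bounded in terms of $k$ and $B$. Lemma 1 supplies the exponential decay.

To define the law on all other plants as well, let it set $u=0$ permanently if more than $J$ steps are requested or if some $Y^+\notin[Y/2,Y]$. ∎

**Switching logic and closed-loop convergence:** Let $t_1=0$. At time $t_k$, start $\mathcal L(k,B_k)$ and put $R_k=R(k,B_k)$. Here $B_k\ge1$ is the Gronwall bound on $|x(t_k)|$ computed from the hypotheses
$$\theta\le k,\qquad|x(0)|\le k,\qquad|x_1|,|u|\le\max(k,2R_1,\dots,2R_{k-1})\ \text{ on }[0,t_k).$$
Pass to $k+1$ as soon as $|x_1|+|u|\ge2R_ke^{-(t-t_k)}$, without applying the offending value of $u$.

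During each stage $x_1$ and $u$ are bounded, so there is no finite escape. If a stage with $k\ge\max(\theta,|x(0)|)$ is reached, its hypotheses are true, and by Proposition 1 it is never abandoned. Some stage is therefore the last one. Its test forces $x_1\to0$ and $u\to0$, and hence $\mu\to0$.

To see that $x\to0$, put $\bar x_i=x_i/\rho^{i-1}$ with $\rho\ge1$. Then
$$\dot{\bar x}=\rho A_o\bar x+\rho gx_1+\rho^{1-n}\mathbf e_n\mu+\bar d,\qquad|\bar d|\le C(1+\rho|x_1|)|\bar x|,$$
where $C$ depends on the actual plant and on $\sup|x_1|$, but not on $\rho$. Fix $\rho$ large. Once $\rho|x_1|\le1$, this is an exponentially stable system driven by inputs that tend to zero. Hence $x\to0$, and B4 gives $\psi\to0$. This proves Theorem 1. ∎

## IV. Construction of a Destabilizing Plant

This section proves Theorem 2. The scaled variables are defined anew, and all constants depend only on $n$ and $H$.

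**Frames and standard states:** A *frame* is a triple $(t_0,r,Y)$ with $r,Y>0$. It defines the variables
$$s=r(t-t_0),\qquad\xi_i=\frac{e^{-t}x_i}{Yr^{i-2}},\qquad v=\frac{e^{-t}u}{Yr^{n-1}},$$
and the numbers
$$\bar r=\max(1,r),\qquad\Lambda=e^{t_0}Y\min(1,r)^{n-1},\qquad\varepsilon=\frac{\Lambda^{-\gamma/2}}{H(\bar r)},\qquad\sigma_0=\varepsilon^{1/(n-2)}.$$
We call $\Lambda$ the *weight* of the frame. Put $\hat\varepsilon=\varepsilon$ for $n\ge4$, and $\hat\varepsilon=\varepsilon\log(1/\varepsilon)$ for $n=3$. Where $m=0$, system (4) becomes
$$\xi_1'=\xi_2+(b/r)\xi_1,\qquad\xi_i'=\xi_{i+1}\quad(1<i<n),\qquad\xi_n'=v.\tag{13}$$

The *free polynomial* of the state is $P(s)=\sum_i\xi_i(0)s^{i-1}/(i-1)!$. Consider the following three types of model state.

| Type | $\xi(0)$ | $P(s)$ |
|---|---|---|
| I | $\pm\mathbf e_1\pm\mathbf e_n$ | $\pm1\pm s^{n-1}/(n-1)!$ |
| II | $\pm\mathbf e_2\pm\mathbf e_n$ | $\pm s\pm s^{n-1}/(n-1)!$ |
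| III | $\pm(1/(n-i)!)_{i=1}^n$ | $\pm(1+s)^{n-1}/(n-1)!$ |

None of these polynomials has a multiple zero in $[0,\infty)$. In type II, the slope at a positive zero has magnitude $n-2$. We can therefore fix small balls about the model states, and $c_0\in(0,1/8)$, such that in these balls $|\xi_n(0)|\ge1/2$ and
$$|P|+|P'|\ge2c_0\quad\text{on }[0,\infty).\tag{14}$$
For type II with $n\ge4$, we also arrange that
$$|P'|\ge\tfrac34\ \text{ on }[-\tfrac12,\tfrac12],\qquad|P'(s)|\ge\tfrac32\ \text{ if }s\ge\tfrac14\text{ and }|P(s)|\le c_0.\tag{15}$$

A state is *standard* in a frame if $\xi(0)$ lies in one of these balls. For type II we require in addition that $P$ has a zero $\tau_0$ with $|P'(\tau_0)|=1$ and $|\tau_0|\le1/4$. We call $\omega=|\tau_0|$ the *offset*.

**Lemma 3:** Let $\kappa=(p-1)/4$. There are constants $\delta,\Lambda_0>0$ and $K\ge2$ with the following property. Consider a solution of (4) on $[0,\infty)$, with $m=0$ for $t\ge t_0$ and $\int_{t_0}^\infty|b|\le\delta$. Suppose that its state at $t_0$ is standard in a frame of weight $\Lambda\ge\Lambda_0$.

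Then there are $t_1>t_0$ and increments $\tilde b,\tilde m$ of $b,m$ on $[t_0,t_1]$ such that the modified plant has a solution on $[0,t_1]$ with the same initial state and the same pair $(x_1,u)$. Its state at $t_1$ is standard in a frame $(t_1,r^+,Y^+)$, and one of the following holds.

**(a)** $\Lambda^+\ge16\Lambda/c_0$ and $|\tilde b|\le C\Lambda^{-\kappa}$.

**(b)** The new state has type II and offset at most $C\sigma_0$, with $r^+=Kr$, $Y^+\ge c_0Y/4$ and $|\tilde b|\le C\varepsilon$. If the old state also has type II, with offset $\omega$, then
$$\frac{Y^+}Y\ge1-C\Big(\omega^{n-2}+\hat\varepsilon+\int_{t_0}^{t_1}|b|\,dt\Big).\tag{16}$$

In both cases $\tilde b$ is continuous and $\tilde b(t_0)=0$. The function $\tilde m$ is $C^1$, is nondecreasing in $u$, and satisfies (5). It vanishes for $t\notin(t_0,t_1)$ and for $|u|\le c\Lambda^{1/2}\bar r$.

The next six parts prove the lemma. The constants are chosen in the order $S,\delta,K,\Lambda_0$.

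**The case of small control effort:** Suppose that $\int_0^S|v|\,ds\le\delta$. Make no modification, stop at $s=S$, and put $r^+=r/S$ and $Y^+=S^{n-2}|\xi_n(0)|Y$. The new coordinates are
$$\frac{\xi_i(S)}{S^{n-i}|\xi_n(0)|}=\pm\frac1{(n-i)!}+O(1/S)+O_S(\delta),$$
with a common sign. Moreover,
$$\Lambda^+/\Lambda\ge\tfrac12S^{n-2}e^{S/r}\min(1,r/S)^{n-1}\ge cS^{n-2},$$
with $c$ independent of $S$. For large $S$ and then small $\delta$, the new state has type III and (a) holds.

In the remaining case, choose $s_1<S$ with $\int_0^{s_1}|v|=\delta$. Take $\delta$ so small that $e^\delta\le2$ and that, on $[0,s_1]$,
$$|\xi|\le C,\qquad|\xi_1-P|\le c_0/2,\qquad|\xi_2-P'|\le c_0/2.\tag{17}$$

**Locating the control effort:** Put $\eta=\xi_1\exp(-\int_{t_0}^tb)$, so that $\eta'=\xi_2\exp(-\int_{t_0}^tb)$. By (14) and (17), $|\eta|+|\eta'|\ge c_0/2$. Thus $|\eta'|\ge c_0/4$ on the set $\{|\eta|<c_0/4\}$. A component of this set that contains no endpoint of $[0,s_1]$ is a full monotone passage between the values $\pm c_0/4$, and so has length at least $c$. There are therefore at most $C$ components.

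Cut $[0,s_1]$ wherever $\eta=0$ or $|\eta|=2^j\sigma_0<c_0/4$, $j\ge0$. A resulting piece $I$ is *inner* if $|\eta|\le\sigma_0$ on it, and its *level* is then $\sigma=\sigma_0$. Otherwise it is *outer*, and its level $\sigma$ is the largest cut value not exceeding $\min_I|\eta|$. There are at most $C$ pieces of each level, and on every piece
$$|I|\le C\sigma,\qquad c\operatorname{dist}(s,\partial I)\le|\xi_1(s)|\le C\sigma.\tag{18}$$
On outer pieces we also have $|\xi_1|\ge\sigma/2$.

Since $\sum_I\varepsilon\sigma^{2-n}\le C$, there is a constant $c_1>0$ such that some piece satisfies
$$\int_I|v|\,ds\ge c_1\varepsilon\sigma^{2-n}.\tag{19}$$
Select such a piece, taking an outer one if possible.

**Amplifying the input without changing the output:** Divide the interior of $I$ into dyadic intervals whose length $\ell$ equals their distance from $\partial I$. Divide each of these into
$$L=\big\lceil\Lambda^\kappa(\bar r/\sigma)^{1/(n-2)}\big\rceil\ge2$$
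equal windows $J$. Then $\sum_J|J|^\gamma\le CL^{1/p}\sigma^\gamma$. By (19), there are a window $J$ and a sign $\varsigma$ such that the mean of $(\varsigma v)_+$ over $J$ is at least $2v_0$, where
$$v_0=c\,\varepsilon\sigma^{2-n-\gamma}\ell^{-1/p},\qquad\ell=L|J|.$$
Put $U=\Lambda\bar r^{\,n-1}v_0$. Since $H(\bar r)\le C\bar r$,
$$U\ge c\Lambda^{1/2}(\bar r/\sigma)(\sigma/\ell)^{1/p}.\tag{20}$$
As $\ell\le C\sigma$, we get $U\ge c\Lambda^{1/2}\bar r\ge\bar r$. Also, each of $\Lambda$, $\bar r$, $1/\sigma$, $1/\ell$ and $L$ is at most $CU^C$.

On the concentric tripled window $3J$, (18) gives $|\xi_1|\ge c\ell$, and hence $|x_1|\ge X:=c\ell/\bar r$. Choose smooth functions $\pi$ and $\chi$ with values in $[0,1]$ as follows. The function $\pi(t)$ equals $1$ for $s\in J$, vanishes for $s\notin3J$, and satisfies $|\dot\pi|\le CrL/\ell$. The function $\chi$ vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$. For $\nu\in[0,1]$, define
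$$\tilde m=\nu\varsigma\,\pi(t)\,\chi(x_1/X)\,H(U)^p(\varsigma u-U)_+^p.$$
On its support, $|u|\ge U$. The consequences of (20), together with $\chi(x_1/X)\le2|x_1|/X$, show that $\tilde m$ has all the properties stated in the lemma, for a suitable $D$.

Keep $x_1$ and $u$ unchanged. The extra input $\tilde m$ produces increments $\tilde\xi_2,\dots,\tilde\xi_n$, which solve an integrator chain with an input of one sign. Put $\tilde\xi_1=0$. Define
$$\tilde b=-r\tilde\xi_2/\xi_1\quad\text{on }3J,$$
and $\tilde b=0$ earlier. This cancels the increment of $x_2$ in the first equation of (4). We have thus obtained a solution of the modified plant with the same output and input.

Let $s_*$ be the right endpoint of $3J$, and let $t_1$ be the corresponding time. Write $\tilde\xi_n(s_*)=\varsigma V$, where $V$ is proportional to $\nu$. We have $u=e^{t-t_0}\Lambda\bar r^{\,n-1}v$ with $e^{t-t_0}\ge1$. For $\nu=1$, Jensen's inequality and (2) therefore give
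$$
\begin{aligned}
V&\ge(\Lambda\bar r^{\,n-1})^{p-1}H(U)^p\,|J|\,v_0^p\\
&\ge c\Lambda^{(p-1)/2}(\bar r/\sigma)^{1/(n-2)}\sigma^{2-n}/L\ \ge\ c\Lambda^\kappa\sigma^{2-n}.
\end{aligned}
$$
Every value $0\le V\le c\Lambda^\kappa\sigma^{2-n}$ is thus available. From $|\tilde\xi_i|\le V(3\ell/L)^{n-i}$ we also obtain
$$|\tilde\xi_i|\le CV\sigma^{n-i}\Lambda^{-\kappa}\quad(1<i<n),\qquad|\tilde b|\le CrV\ell^{n-3}L^{2-n}\le CV\sigma^{n-2}\Lambda^{-\kappa}.\tag{21}$$

**New frame for an outer piece:** Evaluate all coordinates at $s_*$, and take
$$V=K^{n-1}|\xi_1|^{2-n},\qquad r^+=Kr/|\xi_1|,\qquad Y^+=KY.$$
This $V$ is available when $\Lambda_0$ is large. The new coordinates are $(\xi_i+\tilde\xi_i)|\xi_1|^{i-2}/K^{i-1}$. By (21), they form the vector
$$\pm\mathbf e_1+\varsigma\mathbf e_n+O(1/K)+O_K(\Lambda^{-\kappa}).$$
For large $K$ and then large $\Lambda_0$, this state has type I, $r^+\ge r$, and $\Lambda^+\ge K\Lambda\ge16\Lambda/c_0$. Together with (21), this proves (a).

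**New frame for an inner piece:** At $s_*$ we now have $|\xi_1|\le2\sigma_0$ and $|\xi_2|\ge c_0/2$. Take $V=K^{n-2}|\xi_2|$, which is again available. Then $|\tilde b|\le C\varepsilon$ and $|\tilde\xi_i|\le C\sigma_0^{n-i}$.

Let $P_*$ be the polynomial of degree at most $n-1$ whose jet at $s_*$ is $\xi+\tilde\xi$. Its coefficients are bounded. For large $\Lambda_0$ it therefore has a zero $\tau_*$ with
$$|\tau_*-s_*|\le C\sigma_0,\qquad P_*'(\tau_*)=\xi_2(s_*)+O(\sigma_0).$$
Put $r^+=Kr$ and $Y^+=Y|P_*'(\tau_*)|$. The new state is
$$\pm\mathbf e_2+\varsigma\mathbf e_n+O(1/K)+O_K(\sigma_0).$$
Its free polynomial vanishes at $K(\tau_*-s_*)$, with slope $\pm1$. This proves all of (b) except (16).

**Loss of slope between states of type II:** Write $\bar b=\int_{t_0}^{t_1}|b|\,dt$.

First let $n\ge4$. If $s_*\ge1/4$, then (15) and (17) give $|\xi_2(s_*)|\ge5/4$, and hence $Y^+\ge Y$. Otherwise $|\eta'|\ge1/4$ on $[0,s_*]$. Since $|\eta(0)|\le C\omega$, it follows that $s_*\le C(\omega+\sigma_0)$. Equation (13) gives
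$$P_*(\tau)-P(\tau)=\int_0^{s_*}\Big[\frac{(\tau-s)^{n-1}}{(n-1)!}v+\frac br\xi_1\Big]ds+\sum_{i\ge2}\tilde\xi_i(s_*)\frac{(\tau-s_*)^{i-1}}{(i-1)!}.$$
At $\tau_*$, this difference and its derivative are $O(\omega^{n-2}+\varepsilon+\bar b)$. By the first part of (15), $|\tau_*-\tau_0|$ obeys the same bound. So does $|P_*'(\tau_*)|-1$, which is (16).

Now let $n=3$. The quantity $E=\xi_2^2-2\xi_1\xi_3$ is the squared slope, at either zero, of the quadratic with jet $\xi$. We have $E(0)=1$ and
$$E'=-2\xi_1v-2(b/r)\xi_1\xi_3.$$
Since an inner piece was selected, (19) fails on every outer piece. Each of the $O(\log(1/\varepsilon))$ outer levels therefore contributes $O(\varepsilon)$ to $\int|\xi_1v|$. The inner pieces and the increment $\tilde\xi$ change $E$ by $O(\sigma_0)=O(\varepsilon)$. Thus $(Y^+/Y)^2=1+O(\hat\varepsilon+\bar b)$, which gives (16) and completes the proof of Lemma 3. ∎

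**Iteration and unboundedness of the closed loop:** Suppose that a controller keeps all test plants bounded. Start with $b=m=0$, the frame $(0,1,\Lambda_1)$, and $x(0)=\Lambda_1(\mathbf e_1+\mathbf e_n)$, where $\Lambda_1$ is large.

At each stage, extend the current closed-loop solution to $[0,\infty)$ and apply Lemma 3. The modified solution on $[0,t_1]$ is again a closed-loop solution, because $(x_1,u)$ is unchanged. Continue $\tilde b$ beyond $t_1$ by a linear ramp to zero. Make the ramps so short that their total $L^1$ norm is at most a small constant $\delta_1\le\delta$. We must check that the weights stay above $\Lambda_0$ and that $|b|\le1$.

Group the stages into blocks. A block consists of finitely many stages of kind (b), possibly none, followed by one of kind (a), or else of infinitely many stages of kind (b). Let a block start with parameters $r_*$ and $Y_*$, and weight $\Lambda_*\ge\Lambda_1$. We claim that every stage of the block starts with $Y\ge c_0Y_*/8$.

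As long as the claim holds, the successive frames of the block satisfy $r_j=K^jr_*$ and $\Lambda_j\ge c_0\Lambda_*/8\ge\Lambda_0$. While $r_j\le1$, they also satisfy $\Lambda_j\ge K^jc_0\Lambda_*/8$. Summing geometrically over $r_j\le1$, and using (6) for $r_j>1$, gives
$$\sum_j\hat\varepsilon_j\le C\Lambda_*^{-\gamma/4}.\tag{22}$$
The first stage of kind (b) multiplies $Y$ by at least $c_0/4$. Each later one starts from a type II state with $\omega_j^{n-2}\le C\varepsilon_{j-1}$. The integrals in (16) involve only ramps and are taken over disjoint intervals. By (16) and (22), the product of all the later factors is at least
$$1-C(\Lambda_*^{-\gamma/4}+\delta_1)\ge\tfrac12,$$
provided $\Lambda_1$ is large and $\delta_1$ is small. The claim follows by induction.

Each completed block therefore ends with weight at least $2\Lambda_*$. By Lemma 3 and (22), the sum of $\sup|\tilde b|$ over a block is at most $C\Lambda_*^{-c}$. The sum over all stages is then at most $C\Lambda_1^{-c}\le1$. Hence every intermediate plant is a test plant, and the construction continues indefinitely.

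Either there are infinitely many blocks and $\Lambda\to\infty$, or the last block is infinite and $r\to\infty$ with $\Lambda$ bounded below. In both cases $\Lambda^{1/2}\bar r\to\infty$. The functions $\tilde m$ thus have a locally finite sum $m$, which satisfies (5) because they act on disjoint time intervals. The functions $\tilde b$ sum uniformly to a continuous $b$ with $|b|\le1$. These sums define a single test plant.

Each modification leaves all earlier stages unchanged. The constructed trajectory is therefore a closed-loop solution of this plant on $[0,T)$, where $T\le\infty$ is the limit of the stage times. At those times,
$$|x_n|\ge\tfrac12e^{t_0}Yr^{n-2}\ge\tfrac12\Lambda\bar r\to\infty.$$
This contradicts the assumption on the controller and proves Theorem 2. ∎

## V. Conclusion

Under Assumptions B1–B4, the largest power-logarithm envelope that permits global regulation from $x_1$ alone grows like $(u\log u)^p$, where $p=1+1/((n-1)(n-2))$. For $n\ge4$ and envelopes satisfying B5, condition (3) is necessary and sufficient. For $n=3$, conditions (3) and (6) leave a narrow gap, which contains no power-logarithm envelope and which we have not closed. The controller relies on exact measurements, and we prove boundedness and convergence for it but not Lyapunov stability. The admissible growth under sensor noise, or with a continuous controller, remains to be determined.
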